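\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\Cc}{\mathscr{C}^\infty_{\mathrm{c}}}
\newcommand{\W}{\mathrm{W}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{{}_{\mathrm{c}}D}

\begin{document}

\title[Lavrentiev gap for generalized Lagrangian functionals]{Lavrentiev gap for generalized Lagrangian functionals and a sign rule --- Sharp exponents for fractional variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

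\begin{abstract}
We compare the infima of $\int_a^b L(u,K[u],\dot u,K[\dot u])\,dt$ over Sobolev and over smooth trajectories. The Lagrangian $L$ is convex and independent of time, and $K$ is the sum of a left and a right convolution with weights $\lambda_1$ and $\lambda_2$. For a completely monotone kernel lying locally in some $\L^r$, $r>1$, we prove that a Lavrentiev gap can occur if and only if the kernel is unbounded and $\lambda_1\lambda_2<0$. No growth condition is imposed. The same sign rule holds for Hadamard integrals. For Riemann--Liouville integrals we find exactly which growth exponents $(p,q)$ allow a gap, limiting cases included. In particular, the Lagrangian $\dot u^2+K[\dot u]^4$ can have a gap. When it does, its Euler--Lagrange equation has a continuum of finite-energy solutions with the same boundary values, although the functional is strictly convex.
\end{abstract}

\maketitle
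\tableofcontents

\section{Introduction}

The fractional calculus of variations, which goes back to Riewe \cite{Rie}, deals with Lagrangians containing derivatives of non-integer order. Since such derivatives come in many versions, Odzijewicz, Malinowska and Torres \cite{OMT} formulated the theory for the operators
\begin{equation}\label{eqK}
K[f](t)=\lambda_1\int_a^t k(t,y)f(y)\,dy+\lambda_2\int_t^b k(y,t)f(y)\,dy .
\end{equation}
For the Riemann--Liouville kernel of order $\alpha$, one has $K[\dot u]=\lambda_1\,\cD^{1-\alpha}_{a+}u-\lambda_2\,\cD^{1-\alpha}_{b-}u$, where $\cD$ stands for the Caputo derivatives. Equal weights give a multiple of the Riesz--Caputo derivative \cite{Agr}. Weights of opposite signs give multiples of the combined Caputo derivatives \cite{MT}.

The admissible trajectories in \cite{OMT} are of class $\CC^1$. Bourdin, Odzijewicz and Torres \cite{BOT} later obtained minimizers of
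\[
\LL(u)=\int_a^b L(u,K[u],\dot u,K[\dot u],t)\,dt
\]
in the larger space $\W^{1,p}$. They require $K$ to be bounded from $\L^p$ to $\L^q$, and their concrete conditions allow $L$ to grow with power $p$ in $\dot u$ and with power $q$ in $K[\dot u]$. The functional is then continuous on $\W^{1,p}$, so enlarging the space does not change the infimum. The weights $\lambda_1$, $\lambda_2$ play no role in their theory. It is natural to ask whether the two infima still agree when $K$ does not map $\L^p$ into $\L^q$, or when there is no growth condition at all.

A difference between the two infima is called a Lavrentiev gap \cite{Lav,BM}. For classical one-dimensional problems, a continuous nonnegative Lagrangian that does not depend on $t$ has no gap, see \cite{ASC,CM}. For nonlocal functionals, gaps and their absence have been studied in double phase models, where a variable coefficient is responsible for the phenomenon, see \cite{Bal,Sharp}. To our knowledge, neither a gap nor a growth-free theorem excluding one is available for convex autonomous Lagrangians built on the two-sided operators \eqref{eqK}.

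The purpose of this paper is to show that, for such Lagrangians, the answer is decided by the weights. The main results are the following.
\begin{itemize}
\item For a completely monotone convolution kernel lying locally in some $\L^r$, $r>1$, some convex autonomous Lagrangian has a gap if and only if the kernel is unbounded and $\lambda_1\lambda_2<0$ (Theorem~\ref{thmsign}).
\item In the Riemann--Liouville case with $\lambda_1\lambda_2<0$, the ratio $\lambda_2/\lambda_1$ determines two exponents $\theta_a,\theta_b\in(\alpha,1)$. Under $(p,q)$-growth, a gap is possible if and only if one of them lies in the open interval $(\alpha+1/q,1/p)$ (Theorem~\ref{thmRL}).
\item Each exponent in this interval adds $d$ free parameters to the solutions of the Euler--Lagrange boundary value problem for $\Vert\dot u\Vert^p+\Vert K[\dot u]\Vert^q$, where $u$ takes values in $\R^d$ (Theorem~\ref{thmGEL}).
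\end{itemize}

Several of our tools are classical. Smoothing combined with Jensen's inequality is the usual way to approximate convex functionals \cite{ET}. Detecting a gap by a separating linear functional, and the resulting non-uniqueness, are ideas of Zhikov \cite{Zhi}, see also \cite{BDS}. Our smoothing operators are resolvents of potential kernels in the sense of Hunt \cite{Hun}, and their positivity comes from the function theory of Rogers \cite{Rog} and Kwa\'snicki \cite{Kwa}. The exponents $\theta_a,\theta_b$ are known from the generalized Abel equation \cite[\S 30]{SKM} and from the exit problem for stable processes \cite{Rgz}. The related boundary singularities in the $\L^q$ theory of fractional Laplacians are described in \cite{Gru}.

Section~\ref{sec2} gives, for a general operator $K$, one condition that excludes a gap and one that produces a gap. Section~\ref{sec3} applies them to convolution kernels. Section~\ref{sec4} treats the integrals of Riemann--Liouville and of Hadamard. Section~\ref{sec5} contains an example without a kernel and the cases that we leave open.

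\section{Lavrentiev gap for a generalized Lagrangian functional}\label{sec2}

We fix $a<b$, a dimension $d\ge1$ and boundary values $u_a,u_b\in\R^d$. We write:
\begin{itemize}
\item $\Vert\cdot\Vert$ for the Euclidean norm and $r'$ for the conjugate exponent of $r$;
\item $\L^r$, $\W^{1,r}$ and $\Cc$ for the Lebesgue, Sobolev and test function spaces on $(a,b)$, with scalar or vector values according to the context;
\item $\E^r$ for the set of $u\in\W^{1,r}$ with $u(a)=u_a$ and $u(b)=u_b$.
\end{itemize}
Operators on real-valued functions act on vector-valued ones componentwise. Throughout, $K$ is linear and bounded both on $\L^1$ and on $\L^\infty$. Except in Example~\ref{exnonconvex}, a \emph{Lagrangian} means a convex function $L:(\R^d)^4\to\R$. We put
\[
Z[u]=(u,K[u],\dot u,K[\dot u]),\qquad \LL(u)=\int_a^b L(Z[u])\,dt .
\]
Since $L$ has an affine minorant, $\LL:\W^{1,1}\to\R\cup\{+\infty\}$ is well defined, and it is lower semicontinuous by Fatou's lemma.

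\begin{definition}
Let $1\le p<\infty$. The functional $\LL$ has a \emph{gap} in $\W^{1,p}$ if $\inf_{\E^p}\LL<\inf_{\E^\infty}\LL$.
\end{definition}

The infimum over $\E^\infty$ is also the infimum over smooth trajectories. Indeed, for $u\in\E^\infty$ there are smooth $u_n\in\E^\infty$ with $\dot u_n\to\dot u$ boundedly and almost everywhere. Then $Z[u_n]$ is bounded in $\L^\infty$ and tends to $Z[u]$ in $\L^1$, so that $\LL(u_n)\to\LL(u)$.

\subsection{Sufficient condition for the absence of a gap}

\begin{definition}
Bounded linear operators $P_n:\L^1\to\L^\infty$ form an \emph{averaging sequence} if:
\begin{itemize}
\item $P_n[f]\ge0$ whenever $f\ge0$, and $P_n[1]\le1$;
\item $P_n[f]\to f$ in $\L^1$ for every $f\in\L^1$.
\end{itemize}
\end{definition}

Such operators are contractions of $\L^\infty$. The following lemma underlies all our approximation results.

\begin{lemma}\label{lemapprox}
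Let $1\le p<\infty$ and let $u\in\E^p$ satisfy $\LL(u)<\infty$. Let $(P_n)$ be an averaging sequence and $v_n=P_n[\dot u]+r_n$. Suppose that:
\begin{itemize}
\item the sequence $K[v_n]-P_n[K[\dot u]]$ is bounded in $\L^\infty$;
\item either all $r_n$ vanish, or $r_n\to0$ in $\L^p$ and $L(0,0,x_3,0)\le C(1+\Vert x_3\Vert^p)$.
\end{itemize}
Then, for every $\delta>0$, there is $\tilde u\in\E^p$ with $\Vert\tilde u-u\Vert_{\W^{1,1}}\le\delta$ and $\LL(\tilde u)\le\LL(u)+\delta$, whose derivative equals $\tau v_n+c$ for some $n$, some $\tau\in(0,1)$ and some $c\in\R^d$.
\end{lemma}

\begin{proof}
Put $Z=Z[u]$. Write $L$ as a countable supremum of affine functions $A_j$. From $A_j(P_n[Z])=P_n[A_j(Z)]+(1-P_n[1])A_j(0)$ we get Jensen's inequality
\[
L(P_n[Z])\le P_n[L(Z)]+(1-P_n[1])L(0).
\]
Hence $\limsup_n\int_a^bL(P_n[Z])\,dt\le\LL(u)$.

Define $u_n\in\E^p$ by $\dot u_n=v_n+c_n$, where the constant $c_n$ is fixed by the boundary values. Then $c_n\to0$ and $u_n\to u$ in $\W^{1,1}$. The difference $Y_n=Z[u_n]-P_n[Z]$ therefore tends to $0$ in $\L^1$. Its third component is $r_n+c_n$, and its other three components are bounded in $\L^\infty$.

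Let $u_*$ be the affine element of $\E^\infty$ and let $0<\tau<1$. Convexity gives
\[
\LL(\tau u_n+(1-\tau)u_*)\le\tau\int_a^bL(P_n[Z])\,dt+(1-\tau)\int_a^bL\Big(Z[u_*]+\frac{\tau}{1-\tau}Y_n\Big)\,dt .
\]
The last integrand converges in measure to $L(Z[u_*])$. It is uniformly integrable, because $L$ has an affine minorant and
\begin{equation}\label{eqsplit}
2L\big(z+(0,0,x_3,0)\big)\le L(2z)+L(0,0,2x_3,0).
\end{equation}
Thus $\limsup_n\LL(\tau u_n+(1-\tau)u_*)\le\tau\LL(u)+(1-\tau)\LL(u_*)$. It remains to take $\tau$ close to $1$ and then $n$ large.
\end{proof}

\begin{theorem}[Absence of a gap]\label{thmno}
Suppose that $K=K_0+K_1$, where:
\begin{itemize}
\item $K_0$ commutes with every term of some averaging sequence $(P_n)$;
\item $K_1$ is bounded from $\L^1$ to $\L^\infty$.
\end{itemize}
Then, for every Lagrangian and every $u\in\E^1$, there are smooth $u_n\in\E^\infty$ with $u_n\to u$ in $\W^{1,1}$ and $\LL(u_n)\to\LL(u)$. In particular, $\LL$ has no gap in any $\W^{1,p}$.
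\end{theorem}

\begin{proof}
By lower semicontinuity we may assume that $\LL(u)<\infty$, and it suffices to achieve $\limsup\LL(u_n)\le\LL(u)$. The functions $v_n=P_n[\dot u]$ are bounded, and the sequence
\[
K[v_n]-P_n[K[\dot u]]=K_1[P_n[\dot u]]-P_n[K_1[\dot u]]
\]
is bounded in $\L^\infty$. Lemma~\ref{lemapprox} with $r_n=0$ gives approximations in $\E^\infty$, and these can be smoothed as explained above.
\end{proof}

\subsection{Sufficient condition for the presence of a gap}

A gap appears when the identity $\int w\,K[v]=\int v\,K^*[w]$ fails for a suitable pair of integrable functions.

\begin{theorem}[Presence of a gap]\label{thmyes}
Suppose that there are real-valued $v,w\in\L^1$ such that:
\begin{itemize}
\item $K[v]=0$ and $\int_a^bv\,dt=1$;
\item $\int_a^bw\,K[f]\,dt=\int_a^bf\,dt$ for every $f\in\L^\infty$.
\end{itemize}
Then, whenever $u_a\ne u_b$, there is a smooth, strictly convex and superlinear function $L$ of $(x_3,x_4)$ for which $\LL$ has a gap in $\W^{1,1}$.
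\end{theorem}

\begin{proof}
Let $D=\Vert u_b-u_a\Vert$ and $g=D|v|+|w|$. By dominated convergence we can choose $R_n\ge2^n$ with $\int_a^b(\sqrt{g^2+R_n^2}-R_n)\,dt\le2^{-n}$. The function
\[
F(s)=\sum_{n\ge1}\Big(\sqrt{s^2+R_n^2}-R_n\Big)
\]
is smooth, even and superlinear, with $F(0)=0$ and $F''>0$. Its Legendre transform $F^*$ has the same properties. Moreover $F(g)\in\L^1$. We take
\[
L=\eps F(\Vert x_3\Vert)+F^*(\Vert x_4\Vert),\qquad\eps>0 .
\]
The element of $\E^1$ with derivative $(u_b-u_a)v$ has energy $\eps\int_a^bF(Dv)\,dt$.

If $u\in\E^\infty$, then $u_b-u_a=\int_a^bw\,K[\dot u]\,dt$. Young's inequality gives, for $0<\delta<1$,
\[
\LL(u)\ge\int_a^bF^*(\Vert K[\dot u]\Vert)\,dt\ge\delta D-\int_a^bF(\delta w)\,dt .
\]
Since $F(\delta w)/\delta\le F(w)$ and $F'(0)=0$, the last integral is $o(\delta)$. So $\inf_{\E^\infty}\LL$ has a positive lower bound independent of $\eps$, and there is a gap for small $\eps$.
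\end{proof}

\subsection{Examples}

\begin{example}\label{exone}
Let $K[f](t)=\int_a^tk(t-y)f(y)\,dy$ with $k$ integrable. This operator commutes with the averaging sequence $P_n[f](t)=n\int_{\max(a,t-1/n)}^tf\,dy$, so Theorem~\ref{thmno} applies. It also applies, with $K_0=0$, to any operator with a bounded kernel. These $P_n$ do not commute with two-sided convolutions on $(a,b)$.
\end{example}

\begin{example}\label{exnonconvex}
In contrast with the classical case, joint convexity cannot be dropped from Theorem~\ref{thmno}, nor replaced by convexity in $x_3$. Take $d=1$, $[a,b]=[0,1]$, the left Riemann--Liouville integral $K=I^{2/3}_{0+}$ and $L=(x_3-x_4^4)^2$. Since $K[t^{-8/9}]$ is a positive multiple of $t^{-2/9}$, the trajectory $ct^{1/9}$ has zero energy for some $c>0$. Let $u_a=0$ and $u_b=c$.

For $u\in\E^\infty$, the function $y=K[\dot u]$ is continuous and $y(0)=0$. As $y=K[y^4]+K[\dot u-y^4]$ and $t^{-1/3}\in\L^2$, we have
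\[
|y(t)|\le C\max_{[0,t]}|y|^4+C\LL(u)^{1/2}.
\]
If $\LL(u)\to0$ along a sequence in $\E^\infty$, a continuity argument gives $y\to0$ uniformly. Then $\dot u\to0$ in $\L^2$, which contradicts $c>0$. So there is a gap.
\end{example}

\section{Application to convolution kernels}\label{sec3}

In this section $K[f]$ is the restriction to $(a,b)$ of $\kappa*f$, where $f$ is extended by zero and
\[
\kappa(t)=\lambda_1k(t)\quad(t>0),\qquad\kappa(t)=\lambda_2k(-t)\quad(t<0).
\]
This is \eqref{eqK} with the kernel $k(t-y)$. By Bernstein's theorem \cite{SSV}, $k$ is completely monotone on $(0,\infty)$ exactly when $k(t)=\int_{[0,\infty)}e^{-st}\,\rho(ds)$ for a positive measure $\rho$. Examples are $t^{\alpha-1}$ and $t^{\alpha-1}e^{-t}$ with $0<\alpha<1$, and $\log(1+1/t)$.

\begin{theorem}[Sign rule]\label{thmsign}
Let $k$ be completely monotone, with $k\in\L^r(0,1)$ for some $r>1$. Let $d\ge1$ and $u_a\ne u_b$. There is a Lagrangian for which $\LL$ has a gap in $\W^{1,1}$ if and only if
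\[
\lambda_1\lambda_2<0\quad\text{and}\quad k\text{ is unbounded}.
\]
In that case the conclusion of Theorem~\ref{thmyes} holds. In every other case the conclusion of Theorem~\ref{thmno} holds, for all boundary values.
\end{theorem}

Bounded kernels are covered by Example~\ref{exone}. The hypotheses of Theorems~\ref{thmno} and~\ref{thmyes} are unchanged when $K$ is multiplied by a nonzero constant. The theorem therefore follows from Propositions~\ref{propsame} and~\ref{propopp} below.

\subsection{Weights of the same sign}

To obtain averages that commute with $K$, we build them from $K$ itself. We allow a factor $m$, which will be useful for Hadamard integrals.

\begin{proposition}\label{propsame}
Let $k$ be as in Theorem~\ref{thmsign} and let $\lambda_1,\lambda_2\ge0$. Let $m\in\L^\infty$ be bounded below by a positive constant. Then $f\mapsto K[mf]$ satisfies the hypotheses of Theorem~\ref{thmno}.
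\end{proposition}

\begin{proof}
The part of $\rho$ carried by $[0,1]$ gives a bounded kernel, which we put into $K_1$. We may thus assume that $\rho$ is carried by $(1,\infty)$, so that $\kappa\in\L^1(\R)\cap\L^r(\R)$, and that $\kappa\ne0$. We normalize $m\le1$ and extend $m$ by zero to $\R$. Let $V$ be convolution with $\kappa$ on $\R$, and let $K_0[f]$ be the restriction of $V[mf]$ to $(a,b)$. Fix $\eps>0$.

\emph{Step 1: a positive resolvent on the line.} The Fourier transform of $\kappa$ is
\[
\hat\kappa(\xi)=\int\Big(\frac{\lambda_1}{s+i\xi}+\frac{\lambda_2}{s-i\xi}\Big)\rho(ds)=\int_{[-1,1]}\frac{\nu(d\sigma)}{1+i\sigma\xi},
\]
where $\nu$ is a nonzero finite positive measure. In particular $\operatorname{Re}\hat\kappa>0$. On the upper half-plane put
\[
G(z)=\int\frac{\nu(d\sigma)}{z-\sigma},\qquad G_\eps(z)=\frac1{z+\eps/G(z)} .
\]
Both functions are holomorphic with negative imaginary part, and $iyG_\eps(iy)$ tends to $\nu(\R)/(\eps+\nu(\R))<1$ as $y\to+\infty$.

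Nevanlinna's theorem \cite[Chapter~3]{Akh} states that a holomorphic map from the upper to the lower half-plane for which this limit is finite has the form $\int(z-\sigma)^{-1}\nu_\eps(d\sigma)$, where $\nu_\eps$ is a positive measure whose mass is the limit. Evaluating $zG_\eps(z)$ at $z=i/\xi$, we find
\[
\frac{\hat\kappa(\xi)}{\eps+\hat\kappa(\xi)}=\int\frac{\nu_\eps(d\sigma)}{1+i\sigma\xi}
\]
for $\xi>0$, and then for all $\xi$ by conjugation and continuity. Each $(1+i\sigma\xi)^{-1}$ is the Fourier transform of a probability measure. So the left-hand side is the Fourier transform of a positive measure of mass less than $1$. Let $R$ be convolution with this measure. Then $R(\eps+V)=V$, that is,
\[
V=\eps R(I-R)^{-1}\quad\text{on }\L^1(\R)\text{ and on }\L^\infty(\R).
\]

\emph{Step 2: a positive resolvent on the interval.} Identifying $m$ with a multiplication operator, define the positive operator
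\[
Q=\sum_{j\ge0}R\big((1-m)R\big)^j=R(I-R+mR)^{-1}=(I-R+Rm)^{-1}R .
\]
We have $\eps+mV=\eps(I-R+mR)(I-R)^{-1}$ and $\eps+Vm=\eps(I-R)^{-1}(I-R+Rm)$. Hence $Q(\eps+mV)=V=(\eps+Vm)Q$. Let $\Pi_\eps[f]$ be the restriction of $Q[mf]$ to $(a,b)$. Since $m$ vanishes outside $(a,b)$, we obtain
\begin{equation}\label{eqres}
\Pi_\eps K_0=K_0-\eps\Pi_\eps=K_0\Pi_\eps .
\end{equation}
From $R[1]\le1$ we get $m\le(I-(1-m)R)[1]$, and so $Q[m]\le R[1]\le1$. Thus $\Pi_\eps[1]\le1$.

The transpose of $Q$ has the same form as $Q$, with the reflected measure, so it also maps $m$ to a function at most $1$. Consequently $\int m\,\Pi_\eps[f]\le\int mf$ for $f\ge0$. The operators $\Pi_\eps$ are therefore bounded on $\L^1$ uniformly in $\eps$.

\emph{Step 3: convergence and smoothing.} By \eqref{eqres}, $\Pi_\eps[g]\to g$ in $\L^1$ as $\eps\to0$ for every $g$ in the range of $K_0$. This range is dense. Indeed, if $h\in\L^\infty$ annihilates it, then
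\[
0=\int_a^bh\,K_0[h/m]\,dt=\frac1{2\pi}\int_\R\operatorname{Re}\hat\kappa\;|\hat h|^2\,d\xi ,
\]
and $h=0$. So $\Pi_\eps\to I$ strongly on $\L^1$.

Finally, \eqref{eqres} gives $0\le\eps\Pi_\eps\le K_0$. Fix an integer $N\ge r'$. By Young's convolution inequality $K_0^N$ is bounded from $\L^1$ to $\L^\infty$, and hence so is $\Pi_\eps^N$. Thus $P_n=\Pi_{1/n}^N$ is an averaging sequence, and it commutes with $K_0$.
\end{proof}

\subsection{Weights of opposite signs}

Here monotonicity of the kernel is enough. Put $\ell=b-a$.

\begin{proposition}\label{propopp}
Let $k$ be positive, nonincreasing, of class $\CC^1$, integrable and unbounded on $(0,\ell]$, and let $\lambda_1>0>\lambda_2$. For every constant $c\in[\lambda_2k(\ell),\lambda_1k(\ell)]$ there is a probability density $v_c\in\L^1$ with $K[v_c]=c$. As a consequence, $K$ satisfies the hypotheses of Theorem~\ref{thmyes}.
\end{proposition}

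\begin{proof}
We set $k(t)=k(\ell)$ for $t>\ell$, which does not change $K$. Note that $\int_0^\ell s|\dot k(s)|\,ds<\infty$ and that $sk(s)\to0$ as $s\to0$. Let $\psi$ be smooth on $\R$, with $\dot\psi$ compactly supported. Writing $k(s)=k(\ell)+\int_s^\infty|\dot k|$ and using Fubini's theorem, we get
\begin{multline}\label{eqgen}
(\kappa*\dot\psi)(t)=k(\ell)\Big(\lambda_1\big(\psi(t)-\psi(-\infty)\big)+|\lambda_2|\big(\psi(t)-\psi(+\infty)\big)\Big)\\
+\int_0^\ell|\dot k(s)|\Big(\lambda_1\big(\psi(t)-\psi(t-s)\big)+|\lambda_2|\big(\psi(t)-\psi(t+s)\big)\Big)\,ds .
\end{multline}
With $\check\kappa(t)=\kappa(-t)$, the same formula holds for $-\check\kappa*\dot\psi$ after exchanging $\lambda_1$ and $|\lambda_2|$.

\emph{Step 1: a measure solution.} As $\mu$ ranges over the probability measures on $[a,b]$, the restrictions of $\kappa*\mu$ to $(a,b)$ form a convex, weakly compact set of distributions. Suppose that the constant $c$ is not in this set. By the Hahn--Banach theorem there is $\phi\in\Cc$ with $\check\kappa*\phi>c\int\phi$ on all of $[a,b]$.

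Let $\psi$ be a primitive of $\phi$. It attains its maximum over $\R$ at some $y\in[a,b]$. At that point, the formula for $-\check\kappa*\dot\psi$ gives
\[
(\check\kappa*\phi)(y)\le\lambda_2k(\ell)\big(\psi(y)-\psi(a)\big)-\lambda_1k(\ell)\big(\psi(y)-\psi(b)\big)\le c\big(\psi(b)-\psi(a)\big).
\]
This is a contradiction. So some probability measure $\mu$ on $[a,b]$ satisfies $\kappa*\mu=c$ almost everywhere on $(a,b)$.

\emph{Step 2: $\mu$ is absolutely continuous on $(a,b)$.} For compactly supported $\psi$, multiply \eqref{eqgen} by the sign of $\psi(t)$ and integrate over $\R$. The second line contributes a nonnegative amount, whence
\begin{equation}\label{eqaccr}
k(\ell)(\lambda_1+|\lambda_2|)\Vert\psi\Vert_{\L^1(\R)}\le\Vert\kappa*\dot\psi\Vert_{\L^1(\R)} .
\end{equation}
Let $\chi\in\Cc$. Almost everywhere on $\R$,
\[
\kappa*(\chi\mu)=c\chi+\int h_y\,\mu(dy),\qquad h_y(t)=(\chi(y)-\chi(t))\,\kappa(t-y).
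\]
Each $h_y$ is locally absolutely continuous, including at $t=y$. The bound
\[
|\dot h_y(t)|\le|\dot\chi(t)|\,|\kappa(t-y)|+\Vert\dot\chi\Vert_{\L^\infty}|t-y|\,|\dot\kappa(t-y)|
\]
shows that $\dot h_y$ is bounded in $\L^1(\R)$ uniformly in $y$. So the distributional derivative $g$ of $\kappa*(\chi\mu)$ belongs to $\L^1(\R)$.

Let $(\eta_n)$ be standard mollifiers. Apply \eqref{eqaccr} to $\psi=(\eta_n-\eta_j)*(\chi\mu)$, for which $\kappa*\dot\psi=(\eta_n-\eta_j)*g$. It follows that $\eta_n*(\chi\mu)$ is a Cauchy sequence in $\L^1(\R)$. Hence $\chi\mu$ is absolutely continuous.

\emph{Step 3: there are no atoms at the endpoints.} Let $M(h)=\int_0^hk$. Since $k$ is unbounded and monotone, $h/M(h)\to0$ as $h\to0$. Integrating $\kappa*\mu=c$ over $(a,a+h)$ gives
\[
\frac{ch}{M(h)}=\int\Theta_h\,d\mu,\qquad\Theta_h(y)=\frac1{M(h)}\int_a^{a+h}\kappa(t-y)\,dt .
\]
We have $|\Theta_h|\le\lambda_1+|\lambda_2|$, $\Theta_h(a)=\lambda_1$, and $\Theta_h(y)\to0$ for $y>a$. Thus $\lambda_1\mu(\{a\})=0$. Integrating over $(b-h,b)$ gives likewise $\lambda_2\mu(\{b\})=0$. So $\mu$ has a density $v_c$.

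Finally, take $v=v_0$, and $w(t)=c^{-1}v_c(a+b-t)$ with $c=\lambda_1k(\ell)$. Then $\check\kappa*w=1$ on $(a,b)$, and Fubini's theorem gives $\int w\,K[f]=\int f$ for bounded $f$.
\end{proof}

\section{Application to fractional integrals}\label{sec4}

Let $0<\alpha<1$ and $K=\lambda_1I^\alpha_{a+}+\lambda_2I^\alpha_{b-}$, which corresponds to $k(t)=t^{\alpha-1}/\Gamma(\alpha)$. Theorem~\ref{thmsign} excludes any gap when $\lambda_1\lambda_2\ge0$. In Sections~\ref{sec41}--\ref{sec44} we assume that $\lambda_1\lambda_2<0$, and we fix $1<p,q<\infty$.

\subsection{Sharp exponents in the Riemann--Liouville case}\label{sec41}

Define $\theta_a,\theta_b\in(\alpha,1)$ by
\begin{equation}\label{eqtheta}
\theta_a+\theta_b=1+\alpha,\qquad-\frac{\lambda_2}{\lambda_1}=\frac{\sin\pi\theta_b}{\sin\pi\theta_a}.
\end{equation}
The last quotient equals $\cos\pi\alpha-\sin\pi\alpha\cot\pi\theta_a$, which increases from $0$ to $\infty$ as $\theta_a$ runs through $(\alpha,1)$. So \eqref{eqtheta} has exactly one solution. The set of \emph{critical endpoints} is
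\[
S=\Big\{j\in\{a,b\}:\ \alpha+\frac1q<\theta_j<\frac1p\Big\}.
\]
We consider Lagrangians with the growth
\begin{equation}\label{eqgrowth}
L(0,0,x_3,0)\le C(1+\Vert x_3\Vert^p),\qquad L(0,0,0,x_4)\le C(1+\Vert x_4\Vert^q),
\end{equation}
and in particular the model
\begin{equation}\label{eqmodel}
L=c_3\Vert x_3\Vert^p+c_4\Vert x_4\Vert^q,\qquad c_3,c_4>0 .
\end{equation}

\begin{theorem}\label{thmRL}
The following alternative holds.
\begin{itemize}
\item If $S$ is empty, no Lagrangian satisfying \eqref{eqgrowth} has a gap in $\W^{1,p}$, whatever the boundary values.
\item If $S$ is not empty, the Lagrangian \eqref{eqmodel} has a gap in $\W^{1,p}$ as soon as $\Vert u_b-u_a\Vert$ is large enough.
\end{itemize}
\end{theorem}

By the Hardy--Littlewood theorem \cite[\S 3]{SKM}, $K$ is bounded from $\L^p$ to $\L^q$ when $\alpha+1/q\ge1/p$. This is the setting of \cite{BOT}. For every other pair $(p,q)$, Theorem~\ref{thmRL} gives a gap for an open set of weights.

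\begin{example}
Let $d=1$, $\lambda>0$ and
\[
\LL(u)=\int_a^b\dot u^2+\big(\cD^{5/6}_{a+}u+\lambda\,\cD^{5/6}_{b-}u\big)^4\,dt .
\]
Here $\alpha=1/6$ and $(\alpha+1/q,1/p)=(5/12,1/2)$. By \eqref{eqtheta}, there is a gap in $\W^{1,2}$ for some boundary values if and only if $\lambda$ or $1/\lambda$ lies in $(\sqrt3-1,\sqrt3/2)$. So there is a gap for $\lambda=3/4$, and none for $\lambda=1/2$ or $\lambda=1$.
\end{example}

An affine change of time and multiplication of $K$ by a nonzero constant preserve the classes \eqref{eqgrowth} and \eqref{eqmodel}. In the proofs we therefore take $[a,b]=[0,1]$ and
\[
\kappa(t)=\frac{\sin\pi\theta_a}{\pi}\,t^{\alpha-1}\quad(t>0),\qquad\kappa(t)=-\frac{\sin\pi\theta_b}{\pi}\,|t|^{\alpha-1}\quad(t<0).
\]
The reflection $t\mapsto1-t$, combined with a change of sign of $K$, exchanges the two endpoints.

\subsection{Approximation up to two singular functions}

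Put $\omega(s)=|s|^{1-\theta_a}|1-s|^{1-\theta_b}$ for $s\in\R$. On $(0,1)$ define the positive functions
\[
e_a(s)=\frac{\omega(s)}{s},\qquad e_b(s)=\frac{\omega(s)}{1-s}.
\]
Note that $e_j\in\L^p$ if and only if $\theta_j<1/p$. The next formula is an asymmetric form of the balayage of M.~Riesz \cite{Rsz} and belongs to the classical theory of the generalized Abel equation. We include its short proof.

\begin{lemma}\label{lemformula}
For $t\in(0,1)$ and $z\in\C\setminus[0,1]$, with principal branches,
\begin{equation}\label{eqformula}
K\Big[\frac{\omega}{\,\cdot-z}\Big](t)=1-\Phi_t(z),\qquad\Phi_t(z)=\Big(1-\frac1z\Big)^{1-\theta_b}\Big(1-\frac tz\Big)^{\alpha-1}.
\end{equation}
For real $x\notin[0,1]$ one has $\Phi_t(x)=\omega(x)|x-t|^{\alpha-1}$. Moreover $K[e_a]=1$ and $K[e_b]=-1$.
\end{lemma}

\begin{proof}
The function $\Phi_t$ is holomorphic off $[0,1]$, positive on the rest of the real axis, and equal to $1$ at infinity. By \eqref{eqtheta}, its modulus is $|z|^{1-\theta_a}|1-z|^{1-\theta_b}|z-t|^{\alpha-1}$. For $0<s<1$, the argument of $\Phi_t(s+i0)$ is $\pi(1-\theta_b)$ if $s>t$, and $\pi(\theta_a-1)$ if $s<t$. Hence $\operatorname{Im}\Phi_t(s+i0)=-\pi\,\omega(s)\kappa(t-s)$.

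The singularity at $t$ has order less than one, so Cauchy's formula gives
\[
\Phi_t(z)=1+\frac1\pi\int_0^1\frac{\operatorname{Im}\Phi_t(s+i0)}{s-z}\,ds .
\]
This is \eqref{eqformula}. The last assertion follows by dominated convergence as $x\uparrow0$ and $x\downarrow1$.
\end{proof}

We now smooth a function by moving its mass slightly out of the interval, and then use \eqref{eqformula} to bring that mass back.

\begin{lemma}\label{lemsweep}
Let $v\in\L^p$. There are an averaging sequence $(P_n)$, which converges strongly to the identity on every $\L^r$ with $1\le r<\infty$, and functions $v_n=P_n[v]+r_n$ such that:
\begin{itemize}
\item $r_n\to0$ in $\L^p$;
\item the sequence $K[v_n]-P_n[K[v]]$ is bounded in $\L^\infty$;
\item each component of $v_n$ lies in $\L^\infty+\operatorname{span}\{e_j:\theta_j<1/p\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $f\in\L^1$ put $f_1(s)=(1-s)f(s)$ and $f_2(s)=sf(s)$, both extended by zero. For $0<\eps<1/2$ define on $\R$
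\[
f^\eps(t)=\frac1\eps\int_0^\eps\big(f_1(t+h)+f_2(t-h)\big)\,dh ,
\]
and let $P^\eps[f]$ be the restriction of $f^\eps$ to $(0,1)$. This operator is positive and maps $\L^1$ to $\L^\infty$. It satisfies $P^\eps[1](t)\le(1-t)+t=1$, and it tends strongly to the identity on each $\L^r$, $r<\infty$.

Let $y=K[v]$. For $0<x<1$ we have $(\kappa*v_1-y_1)(x)=\int_0^1\kappa(x-s)(x-s)v(s)\,ds$. For $x\ge1$ we have $y_1(x)=0$ and $(1-s)|\kappa(x-s)|\le1$. So $\kappa*v_1-y_1$ is bounded on $(0,\infty)$. In the same way $\kappa*v_2-y_2$ is bounded on $(-\infty,1)$. Therefore
\begin{equation}\label{eqcomm}
\Vert\kappa*v^\eps-P^\eps[K[v]]\Vert_{\L^\infty(0,1)}\le C,
\end{equation}
with $C$ independent of $\eps$.

Outside $[0,1]$, the function $v^\eps$ is supported in $[-\eps,0]\cup[1,1+\eps]$, and its norm is at most
\[
M_\eps=\frac1\eps\int_0^\eps\big(\Vert v(s)\Vert+\Vert v(1-s)\Vert\big)\,ds .
\]
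Hardy's inequality gives $\int_0^{1/2}M_\eps^p\,d\eps<\infty$. Since $1/(\eps|\log\eps|)$ is not integrable at $0$, there is a sequence $\eps_n\to0$ along which
\begin{equation}\label{eqhardy}
\eps|\log\eps|\,M_\eps^p\longrightarrow0 .
\end{equation}

Let $g$ be the part of $v^\eps$ on $(-\eps,0)$. Set
\[
\gamma(x)=\frac{\sin\pi\theta_a}{\pi}\,\frac{g(x)}{\omega(x)},\qquad c=\int_{-\eps}^0\gamma(x)\,dx,\qquad h(s)=-\omega(s)\int_{-\eps}^0\frac{\gamma(x)}{s-x}\,dx .
\]
Lemma~\ref{lemformula} and Fubini's theorem give, on $(0,1)$,
\[
\kappa*g=c+K[h]=K[h+c\,e_a].
\]
We have $\Vert\gamma(x)\Vert\le M_\eps|x|^{\theta_a-1}$ and $(h+ce_a)(s)=e_a(s)\int_{-\eps}^0\gamma(x)\frac{|x|}{s+|x|}\,dx$. It follows that $\Vert c\Vert\le CM_\eps\eps^{\theta_a}$ and
\[
\Vert h(s)\Vert\le CM_\eps\min\big(1,(\eps/s)^{\theta_a}\big),\qquad\Vert(h+ce_a)(s)\Vert\le CM_\eps(\eps/s)^{\theta_a}\min(1,\eps/s).
\]
We distinguish two cases.
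\begin{itemize}
\item If $\theta_a\ge1/p$, we put $r^a=h$. This function is bounded, and $\Vert r^a\Vert_{\L^p}^p+\Vert c\Vert^p\le C\eps|\log\eps|M_\eps^p$.
\item If $\theta_a<1/p$, we put $r^a=h+ce_a$. Then $\Vert r^a\Vert_{\L^p}^p\le C\eps M_\eps^p$.
\end{itemize}
In both cases \eqref{eqhardy} shows that, along $(\eps_n)$, we have $r^a\to0$ in $\L^p$ and $K[r^a]-\kappa*g\to0$ uniformly on $(0,1)$.

By symmetry, the part of $v^\eps$ on $(1,1+\eps)$ yields a function $r^b$ with the corresponding properties. In view of \eqref{eqcomm}, the lemma holds with $P_n=P^{\eps_n}$ and $r_n=r^a+r^b$, taken at $\eps=\eps_n$.
\end{proof}

\subsection{The energy space and the proof of Theorem~\ref{thmRL}}

Let $X$ be the space of real-valued $v\in\L^p$ with $K[v]\in\L^q$, normed by $\Vert v\Vert_{\L^p}+\Vert K[v]\Vert_{\L^q}$. It is isomorphic to a closed subspace of $\L^p\times\L^q$, hence reflexive. Let $H$ be the closure of $\L^\infty$ in $X$. By bounded approximation almost everywhere, $H$ is also the closure of $\Cc$.

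Put $w_a(t)=e_b(1-t)$ and $w_b(t)=e_a(1-t)$. By \eqref{eqtheta}, $w_j\in\L^{q'}$ if and only if $\theta_j>\alpha+1/q$. For such $j$, the corresponding formula below defines a continuous linear form $T_j$ on $X$:
\[
T_a(v)=\int_0^1\big(v+w_aK[v]\big)\,dt,\qquad T_b(v)=\int_0^1\big(v-w_bK[v]\big)\,dt .
\]
The adjoint $K^*$ is conjugate to $K$ by the reflection. So Lemma~\ref{lemformula} gives $K^*[w_a]=-1$ and $K^*[w_b]=1$. Thus $T_j$ vanishes on $\L^\infty$, and hence on $H$. Direct substitution in the two formulas gives
\begin{equation}\label{eqT}
T_a(e_a)=T_b(e_b)=\int_0^1(e_a+e_b)\,dt>0,\qquad T_a(e_b)=T_b(e_a)=0 .
\end{equation}

\begin{proposition}\label{propX}
One has $X=H\oplus\operatorname{span}\{e_j:j\in S\}$, and $H$ is the set of $v\in X$ such that $T_j(v)=0$ for all $j\in S$.
\end{proposition}

\begin{proof}
We first show that $e_a\in H$ if $\theta_a<1/p$ and $\theta_a\le\alpha+1/q$. Consider the bounded functions $f_\eps=e_a\mathbf 1_{(\eps,1)}$. For $t<2\eps$, since $\theta_a>\alpha$,
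\[
|K[f_\eps](t)|\le\int_\eps^\infty|t-s|^{\alpha-1}s^{-\theta_a}\,ds\le C\eps^{\alpha-\theta_a}.
\]
For $t\ge2\eps$, the identity $K[e_a]=1$ gives $|K[f_\eps](t)|\le1+C\eps^{1-\theta_a}t^{\alpha-1}$. These estimates bound $K[f_\eps]$ in $\L^{q_0}$, where $q_0=1/(\theta_a-\alpha)\ge q$.

So $(f_\eps)$ is bounded in $X$ and tends to $e_a$ in $\L^p$. As $X$ is reflexive and $H$ is weakly closed, $e_a\in H$. The same argument applies at $b$.

Now let $v\in X$ and take $v_n$ from Lemma~\ref{lemsweep}. By what we have just shown, $v_n$ lies in the closed subspace $H+\operatorname{span}\{e_j:j\in S\}$. The sequence $K[v_n]-P_n[K[v]]$ is bounded in $\L^\infty$ and tends to $0$ in $\L^1$, hence in $\L^q$. Therefore $v_n\to v$ in $X$, and this subspace is all of $X$. The remaining assertions follow from \eqref{eqT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmRL}]
Suppose that $S$ is empty, so that $X=H$. Let $L$ satisfy \eqref{eqgrowth}, let $u\in\E^p$ have finite energy, and let $\delta>0$. Lemmas~\ref{lemsweep} and~\ref{lemapprox} give $\tilde u\in\E^p$ with derivative in $X^d$ and $\LL(\tilde u)\le\LL(u)+\delta$.

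Splitting as in \eqref{eqsplit}, we see that $|L|\le C(1+\Vert x_3\Vert^p+\Vert x_4\Vert^q)$ when $(x_1,x_2)$ stays bounded. So $\LL$ is continuous with respect to the $X^d$ norm of the derivative. The derivative of $\tilde u$ is a limit in this norm of bounded functions, whose integrals can be corrected by constants tending to zero. Hence $\inf_{\E^\infty}\LL\le\LL(u)+\delta$, and there is no gap.

Suppose now that $S$ is not empty, say $a\in S$. In particular $q>p$. For $Y=X$ or $Y=H$ put
\[
m_Y=\inf\Big\{\Vert K[v]\Vert_{\L^q}:\ v\in Y,\ \int_0^1v\,dt=1\Big\}.
\]
We claim that $m_X<m_H$.

\emph{Case $\theta_b<1/p$.} The positive function $e_a+e_b$ lies in $\L^p$ and is annihilated by $K$, so $m_X=0$. Since $T_a$ vanishes on $H$, we have $m_H\ge1/\Vert w_a\Vert_{\L^{q'}}>0$.

\emph{Case $\theta_b\ge1/p$.} Then $\theta_b>\alpha+1/q$, so $T_b$ is defined. It vanishes on $X=H\oplus\R e_a$ by \eqref{eqT}.

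The space $K[X]$ is dense in $\L^q$. Indeed, it contains $1=K[e_a]$, and so by \eqref{eqformula} it contains $t\mapsto(x-t)^{\alpha-1}$ for every $x>1$. Expanding in powers of $1/x$ shows that a function in $\L^{q'}$ annihilating these has all its moments equal to zero, and thus vanishes.

Let $y_*$ be the unique element of least norm in the hyperplane $\{y\in\L^q:\int w_by=1\}$. It is a positive multiple of $w_b^{q'-1}$. Choose $v_n\in X$ with $K[v_n]\to y_*$. Then $\int v_n=\int w_bK[v_n]\to1$, and so $m_X\le\Vert y_*\Vert_{\L^q}$.

On the other hand, if $v\in H$ and $\int v=1$, then $y=K[v]$ satisfies both $\int w_by=1$ and $\int w_ay=-1$. These conditions define a closed affine subset of the hyperplane. It does not contain the positive function $y_*$, so its element of least norm has norm greater than $\Vert y_*\Vert_{\L^q}$. This proves the claim.

Choose $v\in X$ with $\int v=1$ and $\Vert K[v]\Vert_{\L^q}<m_H$, and let $D=\Vert u_b-u_a\Vert$. The trajectory with derivative $(u_b-u_a)v$ gives
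\[
\inf_{\E^p}\LL\le c_3D^p\Vert v\Vert_{\L^p}^p+c_4D^q\Vert K[v]\Vert_{\L^q}^q .
\]
Projecting on the direction of $u_b-u_a$ gives $\inf_{\E^\infty}\LL\ge c_4D^qm_H^q$. Since $q>p$, there is a gap for large $D$.
\end{proof}

If both $\theta_a$ and $\theta_b$ are at least $1/p$, the functions $v_n$ of Lemma~\ref{lemsweep} are bounded. The absence of a gap then needs no growth condition in $x_4$.

\subsection{Non-uniqueness for the generalized Euler--Lagrange equation}\label{sec44}

For the Lagrangian \eqref{eqmodel}, the generalized Euler--Lagrange equation of \cite{BOT} reads, in integrated form,
\begin{equation}\label{gel}\tag{GEL}
pc_3\Vert\dot u\Vert^{p-2}\dot u+qc_4\,K^*\big[\Vert K[\dot u]\Vert^{q-2}K[\dot u]\big]=\text{constant}\quad\text{a.e.}
\end{equation}
The functional is strictly convex, yet this equation need not single out its minimizer.

\begin{theorem}\label{thmGEL}
Let $L$ be given by \eqref{eqmodel}, and let $u_a,u_b$ be arbitrary. The map $u\mapsto(T_j(\dot u))_{j\in S}$ is a bijection from the set of finite-energy solutions $u\in\E^p$ of \eqref{gel} onto $(\R^d)^S$. Exactly one of these solutions minimizes $\LL$ on $\E^p$. In particular, the solution is unique if and only if $S$ is empty.
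\end{theorem}

\begin{proof}
A trajectory has finite energy exactly when $\dot u\in X^d$. Then $\LL(u)=J(\dot u)$, where
\[
J(v)=c_3\Vert v\Vert_{\L^p}^p+c_4\Vert K[v]\Vert_{\L^q}^q
\]
is coercive, strictly convex and of class $\CC^1$ on the reflexive space $X^d$.

Let $H_0$ be the space of elements of $H^d$ with zero integral. Equation \eqref{gel} says that $J'(\dot u)$ vanishes on the test functions with zero integral, and these are dense in $H_0$. So \eqref{gel} holds if and only if $\dot u$ minimizes $J$ on $\dot u+H_0$.

Each translate of $H_0$ contains exactly one minimizer of $J$. By Proposition~\ref{propX}, the translates contained in $\{v\in X^d:\int v=u_b-u_a\}$ are parametrized bijectively by $(T_j(v))_{j\in S}\in(\R^d)^S$. Finally, $J$ has exactly one minimizer on this whole affine space.
\end{proof}

\subsection{The sign rule in the Hadamard case}

Let $a>0$ and $0<\alpha<1$. The Hadamard integrals $J^\alpha_{a+}[f](t)$ and $J^\alpha_{b-}[f](t)$ are the integrals of $|\log(t/y)|^{\alpha-1}f(y)/(\Gamma(\alpha)y)$ over $y\in(a,t)$ and $y\in(t,b)$, respectively.

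\begin{corollary}
The operator $K_{\mathrm H}=\lambda_1J^\alpha_{a+}+\lambda_2J^\alpha_{b-}$ satisfies the conclusion of Theorem~\ref{thmno} if $\lambda_1\lambda_2\ge0$, and that of Theorem~\ref{thmyes} if $\lambda_1\lambda_2<0$.
\end{corollary}

\begin{proof}
The difference $|\log(t/y)|^{\alpha-1}/y-y^{-\alpha}|t-y|^{\alpha-1}$ is bounded on $[a,b]^2$. So the first assertion follows from Proposition~\ref{propsame} with $m(y)=y^{-\alpha}$.

Let $\lambda_1\lambda_2<0$ and $\tau(s)=a(b/a)^s$ for $s\in[0,1]$. Then $K_{\mathrm H}[f]\circ\tau=c\,K[f\circ\tau]$ with $c\ne0$, where $K$ is the normalized operator of Section~\ref{sec41}. For the function $v$ of Theorem~\ref{thmyes} we take a multiple of $(e_a+e_b)\circ\tau^{-1}$. For $w$, it suffices to find $\tilde w\in\L^1(0,1)$ with $K^*[\tilde w]=\dot\tau$, and to put $w\circ\tau=\tilde w/(c\dot\tau)$. By reflection, it is enough to show that $K[\L^1]$ contains every real entire function.

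By Lemma~\ref{lemformula}, $(1-t/z)^{\alpha-1}=K[g_z](t)$ for $|z|=2$, where
\[
g_z=(1-1/z)^{\theta_b-1}\Big(e_a-\frac{\omega}{\,\cdot-z}\Big)
\]
depends continuously on $z$ in $\L^1$. For $n\ge1$, the coefficient of $t^nz^{-n}$ in $(1-t/z)^{\alpha-1}$ is at least $(1-\alpha)/n$. Cauchy's formula therefore gives real $f_n$ with $K[f_n]=t^n$ and $\Vert f_n\Vert_{\L^1}\le Cn2^n$. Since also $K[e_a]=1$, we conclude by summing the Taylor series.
\end{proof}

\section{Conclusion and perspectives}\label{sec5}

For the completely monotone and Hadamard kernels considered here, weights of the same sign guarantee that a Sobolev minimizer of a convex autonomous problem gives the infimum over $\CC^1$ trajectories. With a singular kernel and weights of opposite signs this can fail. In that event, no method that minimizes $\LL$ over polynomials or over piecewise affine functions reaches the minimum.

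\subsection{A positive operator with a gap}

Positivity of $K$ alone does not exclude a gap. Consider a substitution operator $K[f]=f\circ\varphi$, as at the end of \cite{BOT}, with $\varphi(t)=t/(2-t)$ on $[0,1]$ and $d=1$. Let $1<p<q$ and $1/q<\gamma<1/p$, and take
\[
L=|x_3|^p+|x_4-2^\gamma x_3|^q .
\]
Since $\dot\varphi\ge1/2$, the norm of $K$ on $\L^q$ is at most $2^{1/q}$. Hence $\LL\ge(2^\gamma-2^{1/q})^q|u_b-u_a|^q$ on $\E^\infty$. The function $v=((1-t)/t)^\gamma$ belongs to $\L^p$ and satisfies $K[v]=2^\gamma v$, so $\inf_{\E^p}\LL\le C|u_b-u_a|^p$. There is thus a gap when $|u_b-u_a|$ is large, however close $q$ is to $p$.

\subsection{Cases left open}

Our results do not decide the following cases:
\begin{itemize}
\item two positive weights and a nonincreasing kernel outside the class of Theorem~\ref{thmsign};
\item fractional integrals of variable order, or left and right integrals of different orders;
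\item Riemann--Liouville integrals with $\lambda_1\lambda_2<0$ and $\min(\theta_a,\theta_b)\ge1/p$, for Lagrangians that violate the first inequality in \eqref{eqgrowth}.
\end{itemize}

\end{document}
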